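# A classification of the coherent duration models for Forward alignment with semi-Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuvillier and Cont asked that a duration model for alignment be consistent under subdivision of events, and that its Forward estimate follow the score when the observation is uninformative. We determine all models that do both, on linear chains where the score is cut into equal units (tatums) and zero durations are allowed. In discrete time, the models that are on time at every frame for every tatum $1/N$ form a sequence. There is one for each perfect-square variance-to-mean ratio, and the first is the Poisson model. In continuous time, in the limit of a vanishing tatum, the solutions are a degenerate class and the inverse boundary local times of reflected Brownian motion in a disc. For a fixed tatum we construct continuous-time laws of any variance that are on time at every instant. Finally, in discrete time, only Poisson models put the Forward-backward mode at the nominal position for every score length.

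## 1. INTRODUCTION

A music score tells which events will occur and how long each should last. An alignment system can fall back on these nominal durations when the sound is ambiguous, for instance on repeated notes. Hidden semi-Markov models [4, 5] encode them through a family of occupancy laws $d_l$, one for each nominal duration $l$.

Cuvillier and Cont [1] proposed to choose this family by two criteria of coherency. First, splitting an event should not change the inference. Second, without useful observation, the most likely current event should be the one that the score prescribes. They related the first criterion to infinite divisibility, obtained partial results on the second from log-concavity, and recommended Poisson laws. This leaves open which models actually meet both criteria. The question matters in practice, because the variance of a Poisson law is fixed by its mean and cannot be adapted to a performer.

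This paper answers it. In section 2 we explain why the second criterion has to be applied to a score cut into equal tatums. In section 3 we classify the discrete-time models that are on time for all tatums $1, 1/2, 1/3,\dots$ (Theorem 1). The variance of $d_l$ must be $m^2l$ for an integer $m$, and each $m$ gives exactly one model. Its jumps are geometric, with parameters at the nodes of the $m$-point Gauss–Radau quadrature.

In section 4 we classify the continuous-time models that are on time as the tatum tends to zero (Theorem 2). Neither classification assumes moments, densities or a shape property. Section 5 constructs exact laws for a fixed tatum (Theorem 3), and section 6 treats offline inference in discrete time (Theorem 4). Section 7 compares these results with earlier work.

## 2. BACKGROUND & MOTIVATION

### 2.1. Background: duration models and Forward inference

The time $t$ elapsed since the first onset ranges over $\mathbb N=\{0,1,2,\dots\}$ or over $\mathbb R_+$. Nominal durations are expressed in the same unit as time. A score is a sequence of nominal durations $l_1,l_2,\dots$ with partial sums $L_j$. Its events are visited in order, with independent durations of laws $d_{l_j}$. The criteria of [1] are as follows.

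**Coherency criterion 1.** $d_l*d_{l'}=d_{l+l'}$ for all $l,l'>0$.

**Coherency criterion 2.** Under non-discriminative observation, event $j$ is the most likely current event when $L_{j-1}\le t<L_j$.

We call *duration model* a family of probability laws on the time set that satisfies criterion 1, other than $d_l\equiv\delta_0$. Then $d_l$ is the law of $X_l$ for a subordinator $X$ [6]. In discrete time,

$$\mathbb E z^{X_l}=e^{-l\varphi(z)},\qquad \varphi(z)=\sum_{k\ge1}\nu_k(1-z^k),\qquad \nu_k\ge 0,\quad 0<\varphi(0)<\infty .$$

In continuous time, with drift $b\geq0$ and Lévy measure $\nu$,

$$\mathbb E e^{-\lambda X_l}=e^{-l\psi(\lambda)},\qquad \psi(\lambda)=b\lambda+\int_{(0,\infty)}(1-e^{-\lambda x})\,\nu(dx).$$

In discrete time $d_l(0)>0$. This atom is truncated in [1]. We keep it, so that criterion 1 holds exactly; an event of zero duration is skipped.

Event $j$ occupies the time interval $[X_{L_{j-1}},X_{L_j})$. Under non-discriminative observation, its Forward probability is therefore $G_t(L_{j-1})-G_t(L_j)$, where

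$$G_t(l)=\mathbb P(X_l\le t).$$

When $G_t$ is smooth we write $p_t=-G_t'$. This is the density of the *score position* $\inf\{l:X_l>t\}$.

### 2.2. Motivation: making the two criteria compatible

With one state per event, no discrete-time duration model satisfies criterion 2 on all scores. Take a score that begins with durations $(n,\varepsilon)$, where $n\ge1$. The second event is due at frame $n$. Its probability tends to $0$ with $\varepsilon$, whereas the first event keeps probability $1-G_n(n)>0$.

The obstruction comes from comparing states of unequal lengths, and criterion 1 offers a remedy. We cut all events into pieces of a common length $h$, the *tatum*, which does not change the probabilistic model. We then decode the most likely piece and report the event containing it. Numbering pieces from $0$ and writing $d=d_h$, their Forward probabilities are

$$F_k(t)=d^{*k}([0,t])-d^{*(k+1)}([0,t])=G_t(kh)-G_t((k+1)h).$$

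**Definition 1.** A law $d$ is *exact for the tatum $h$* if $k=\lfloor t/h\rfloor$ maximizes $F_k(t)$ at every time $t$.

**Definition 2.** A duration model is *asymptotically exact* if, at every time $t>0$,

$$F_{\lfloor t/h\rfloor}(t)\,/\max_kF_k(t)\to1\qquad\text{as }h\to0 .$$

An exact law gives criterion 2 for all scores whose durations are multiples of $h$. Sections 3 and 4 deal with arbitrarily fine tatums, which is Case B of [1]. Section 5 deals with one fixed tatum, which is Case A.

## 3. COHERENT MODELS IN DISCRETE TIME

We denote by $[z^n]$ the extraction of a coefficient. The function

$$G_n(l)=[z^n]\,\frac{e^{-l\varphi(z)}}{1-z}\tag{1}$$

is an exponential times a polynomial in $l$. Put $B(z)=1+z\varphi'(z)$. Let $\zeta(w)$ be the power series solving $\zeta=we^{-\varphi(\zeta)}$. It is invertible near $0$, and its coefficients are nonnegative because those of $e^{-\varphi}$ are. The Lagrange inversion formula [7] states that, for $H$ analytic near $0$ and $n\ge0$,

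$$[z^n]\,H(z)e^{-n\varphi(z)}=[w^n]\,\frac{H(\zeta(w))}{B(\zeta(w))}.\tag{2}$$

### 3.1. Necessary conditions

We first turn the infinitely many constraints of criterion 2 into one differential equation.

**Proposition 1.** *Suppose that $p_n'(n)=0$ for all $n\ge1$, and put $m=1/\varphi(0)$. Then*

$$m^2\varphi(z)^2=(1-z)\bigl(1+z\varphi'(z)\bigr),\qquad |z|<1.\tag{3}$$

*Moreover $m$ is an integer, and it determines $\varphi$.*

*Proof.* Apply (2) to $H=\varphi^2/(1-z)$. By (1), the left side is $G_n''(n)$, which vanishes for $n\geq1$. So $H/B$ is constant. Its value at $0$ is $1/m^2$, which gives (3).

To linearize this Riccati equation, define

$$A(z)=\exp\int_0^z\Bigl(m-\frac{m^2\varphi(y)}{1-y}\Bigr)\frac{dy}y=\sum_{k\ge0}a_kz^k .$$

This function is analytic in the unit disc. On $(0,1)$ the positive function $u=z^{-m}A$ satisfies

$$z(1-z)u'=-m^2\varphi u.\tag{4}$$

Differentiating and using (3) gives

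$$z\bigl(z(1-z)u'\bigr)'=m^2u,\tag{5}$$

that is,

$$k(k-2m)\,a_k=(k-m)(k-1-m)\,a_{k-1},\qquad k\ge1.\tag{6}$$

Since $\varphi>0$ on $(0,1)$, equation (4) shows that $u$ decreases. Hence $u$ stays bounded as $z\uparrow1$. The point $1$ is a regular singular point of (5) with exponents $0,0$. The solutions bounded there are thus the multiples of a single solution, which is analytic at $1$. By (4), $m$ determines $\varphi$.

Equation (5) has no other singular point on the unit circle. So $A$ continues analytically across every point of this circle, and its radius of convergence exceeds $1$. If $A$ were not a polynomial, (6) would give $a_k\neq0$ for all large $k$ and $a_k/a_{k-1}\to1$, a contradiction. Let $r$ be the degree of $A$. Taking $k=r+1$ in (6) gives $m\in\{r,r+1\}$. ∎

### 3.2. The Radau models

We now show that every integer $m\ge1$ occurs. Let

$$R(x)=\frac{d^{m-1}}{dx^{m-1}}\bigl[x^m(1-x)^{m-1}\bigr].$$

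Let $\pi_j$ be the monic orthogonal polynomials for the weight $x$ on $[0,1]$. By Rodrigues' formula [8], $R$ is proportional to $x\pi_{m-1}(x)$. Its zeros $0=q_0<q_1<\dots<q_{m-1}<1$ are the Gauss–Radau nodes of $[0,1]$.

**Definition 3.** The *Radau model of order $m$* is given by

$$\varphi_m(z)=\frac1{m^2}\sum_{i=0}^{m-1}\frac{1-z}{1-q_iz},\qquad\text{that is,}\qquad \nu_k=\frac1{m^2}\sum_{i=0}^{m-1}(1-q_i)q_i^{k-1}.$$

Jumps occur at rate $1/m$, and their law is a uniform mixture of $m$ geometric laws. Order $1$ is the Poisson model.

**Proposition 2.** *In the Radau model of order $m$, the law $d_l$ has mean $l$ and variance $m^2l$. For $n\geq1$ and $l>0$,*

$$m^2p_n'(l)=(n-l)\,e_n(l),\qquad\text{where } e_n(l)=d_l(n)/l>0.\tag{7}$$

*Hence $p_n$ increases strictly on $[0,n]$ and decreases strictly afterwards.*

*Proof.* The polynomial $W=x^m(1-x)^{m-1}$ satisfies $x(1-x)W'=(m-(2m-1)x)W$. Differentiating $m$ times gives

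$$x\bigl((x-1)R'\bigr)'=m^2R.\tag{8}$$

With $x=1/z$ we have $\varphi_m=(x-1)R'/(m^2R)$. By (8),

$$-z\frac{d\varphi_m}{dz}=x\frac{d\varphi_m}{dx}=1-\frac{x(x-1)R'^2}{m^2R^2}=1-\frac{m^2\varphi_m^2}{1-z},$$

which is (3). Expanding (3) at $z=1$ gives $\sum k\nu_k=1$ and then $\sum k^2\nu_k=m^2$. Finally, by (1) and (3),

$$m^2G_n''(l)=[z^n]\,(1+z\varphi_m')e^{-l\varphi_m}=(1-n/l)\,d_l(n).$$

Here $d_l(n)>0$ because $\nu_1>0$. ∎

### 3.3. From the mode to finite tatums

For $h=1/N$, the mode $n$ lies on the boundary between two pieces. Exactness requires the later piece to win, so we need to know which way $p_n$ is skewed.

**Proposition 3.** *In every Radau model, $p_n(n+y)>p_n(n-y)$ for $n\geq1$ and $0<y\le1$.*

*Proof.* The main step is to show that $Q=-(1-z)\varphi_m'/\varphi_m$ has nonnegative coefficients. For $m=1$ we have $Q=1$, so suppose that $r=m-1\ge1$.

Differentiating (8) shows that $S=R'$ solves $x(1-x)S''+(1-3x)S'+(m^2-1)S=0$. This is the Jacobi equation of degree $r$ for the weight $1-x$. So $R'$ is proportional to $\pi_r(1-x)$, and

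$$\varphi_m(z)=\frac{1-z}m\prod_{i=1}^{r}\frac{1-(1-q_i)z}{1-q_iz}.$$

We have $Q(0)=m\nu_1>0$. Taking the logarithmic derivative of the product gives, for $k\ge0$,

$$[z^{k+1}]\,Q=\sum_{i=1}^rq_i(1-q_i)\bigl(q_i^k-(1-q_i)^k\bigr).\tag{9}$$

We use two standard facts on Jacobi polynomials [8, §4.5].

- We have $\pi_r(x)=\det(xI-J)$, where $J$ is the symmetric tridiagonal matrix of the three-term recurrence. Its entries next to the diagonal are positive. Its diagonal entries are $\frac12+\frac1{2(2j+1)(2j+3)}$ for $0\le j<r$, and they lie in $(\frac12,1)$.
- There is a constant $\gamma>0$ such that $q(1-q)\pi_r'(q)=\gamma\,\pi_{r-1}(q)$ at every zero $q$ of $\pi_r$.

By Cramer's rule and partial fractions,

$$\bigl((xI-J)^{-1}\bigr)_{rr}=\frac{\pi_{r-1}(x)}{\pi_r(x)}=\frac1\gamma\sum_{i=1}^r\frac{q_i(1-q_i)}{x-q_i}.$$

Therefore (9) equals $\gamma\,\bigl(J^k-(I-J)^k\bigr)_{rr}$. Conjugate $I-J$ by $\operatorname{diag}(1,-1,1,\dots)$, which preserves the diagonal entries of its powers. The result has the same off-diagonal entries as $J$, and smaller positive diagonal entries. Its powers are thus dominated entrywise by those of $J$. So (9) is nonnegative.

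Next, $ne_n(l)=[z^{n-1}](-\varphi_m')e^{-l\varphi_m}$. For $a\ge0$, equations (2) and (3) give

$$-ne_n'(n-1+a)=[z^{n-1}]\bigl(-\varphi_m\varphi_m'e^{-a\varphi_m}\bigr)e^{-(n-1)\varphi_m}=\frac1{m^2}[w^{n-1}]\,Q(\zeta)\,e^{-a\varphi_m(\zeta)}\ \ge0 .$$

So $e_n$ is nonincreasing on $[n-1,\infty)$. Being analytic and nonconstant, it decreases strictly there. By (7),

$$m^2\bigl(p_n(n+y)-p_n(n-y)\bigr)=\int_0^ys\,\bigl(e_n(n-s)-e_n(n+s)\bigr)\,ds>0 .\qquad∎$$

### 3.4. Classification

**Theorem 1.** *For a duration model on $\mathbb N$, the following are equivalent.*

1. *For every integer $N\ge1$, the law $d_{1/N}$ is exact for the tatum $1/N$.*
2. *The model is asymptotically exact.*
3. *The model is the Radau model of order $m$, for some integer $m\ge1$.*

*In that case $d_l$ has mean $l$ and variance $m^2l$, and the maximizer in (1) is unique at every frame.*

*Proof.* For $h=1/N$ we have $NF_{\lfloor lN\rfloor}(n)\to p_n(l)$ as $N\to\infty$. Each of the first two conditions therefore implies $p_n(n)\geq p_n(l)$ for all $l\ge 0$ and $n\ge1$. So Proposition 1 applies. By Proposition 2, it also applies to $\varphi_m$, and $\varphi_m(0)=1/m$. Its uniqueness statement gives $\varphi=\varphi_m$.

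Conversely, take a Radau model and $n\geq1$. By Proposition 2, $\max_kF_k(n)\le hp_n(n)$, while $F_{\lfloor n/h\rfloor}(n)/h\to p_n(n)$. So the model is asymptotically exact.

For $h=1/N$, Proposition 2 shows that $F_k(n)$ increases strictly on $k\le nN-1$ and decreases strictly on $k\ge nN$. Proposition 3 gives $F_{nN}(n)>F_{nN-1}(n)$. Hence $nN$ is the unique maximizer. At frame $0$, the density $p_0(l)=e^{-l/m}/m$ decreases, so the maximizer is $0$. ∎

Every finite score with rational durations has a tatum of the form $1/N$. Each Radau model thus decodes the prescribed event of every such score at every frame.

## 4. COHERENT MODELS IN CONTINUOUS TIME

Let $I_0,I_1$ be the modified Bessel functions, and let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_0$. For $\sigma>0$ put $\gamma_k=j_k^2/(4\sigma^2)$. The function $u(\lambda)=I_0(2\sigma\sqrt\lambda)=\prod_k(1+\lambda/\gamma_k)$ solves $(\lambda u')'=\sigma^2u$. Define

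$$\psi_\sigma(\lambda)=\frac{\lambda u'}{\sigma^2u}=\frac{\sqrt\lambda}{\sigma}\,\frac{I_1(2\sigma\sqrt\lambda)}{I_0(2\sigma\sqrt\lambda)}=\frac1{\sigma^2}\sum_{k\ge1}\frac\lambda{\lambda+\gamma_k}.\tag{10}$$

This is the exponent of the driftless subordinator with Lévy density $\sigma^{-2}\sum_k\gamma_ke^{-\gamma_kx}$. We call it the *disc model*. The equation for $u$ shows that $\psi=\psi_\sigma$ solves

$$\sigma^2\psi(\lambda)^2=\lambda\bigl(1-\psi'(\lambda)\bigr).\tag{11}$$

Expanding at $0$ shows that $d_l$ has mean $l$ and variance $\sigma^2l$.

**Theorem 2.** *A duration model on $\mathbb R_+$ is asymptotically exact if and only if*

- *(a) $b=1$ and $\nu$ is finite and has no atoms, or*
- *(b) $\psi=\psi_\sigma$ for some $\sigma>0$.*

*In case (b), $p_t$ increases strictly on $(0,t)$ and decreases strictly on $(t,\infty)$. For every $h>0$ and $t>0$, each maximizer $k$ of $F_k(t)$ then satisfies $|k-\lfloor t/h\rfloor|\le1$.*

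Class (a) describes a metronome interrupted by random pauses. The disc models are thus the only solutions in which the performer can be ahead of the score.

*Proof.* **Step 1: drift $b\ge1$.** If $b>1$, or if $b=1$ and $\nu$ is infinite, then $X_t>t$ almost surely. For $h=t/N$ the nominal piece has probability $0$, so the model is not asymptotically exact.

Let $b=1$ and let $\nu$ have finite mass $c$. Then $G_t(l)=0$ for $l>t$, and

$$G_t(l)=e^{-cl}\sum_{k\ge0}\frac{l^k}{k!}\,\nu^{*k}([0,t-l]),\qquad l\le t .$$

If $\nu$ has no atoms, $G_t$ is continuous on $[0,t]$. The nominal piece has probability at least $e^{-ct}$, and the other probabilities tend uniformly to $0$ with $h$. So the model is asymptotically exact.

If $\nu$ has an atom at $x$, then $G_t$ has a jump of size at least $(t-x)\nu(\{x\})e^{-c(t-x)}$ at $t-x$. For large $t$ this exceeds $e^{-ct}$, which is the nominal probability when $h=t/N$. So the model is not asymptotically exact.

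**Step 2: averaging over time.** Now let the model be asymptotically exact with $b<1$. Since $G_t$ need not be differentiable, we work with

$$K(\omega,a)=\int_0^\infty e^{-\omega t}G_t(at)\,dt,\qquad \omega>0,\ a\ge0 .$$

For $a>0$ with $ab<1$, the process $Z_t=t-X_{at}$ has no positive jumps and has Laplace exponent $\lambda-a\psi(\lambda)$. Let $\Lambda=\Lambda(\omega,a)$ be the positive root of $\Lambda-a\psi(\Lambda)=\omega$. By [9, Corollary 8.9], the measure $\int_0^\infty e^{-\omega t}\,\mathbb P(Z_t\in dx)\,dt$ is absolutely continuous, with density $\Lambda_\omega e^{-\Lambda x}$ on $x>0$. Here subscripts denote partial derivatives, and the case of a pure drift is immediate. Since $G_t(at)=\mathbb P(Z_t\geq0)$, we get $K=\Lambda_\omega/\Lambda$.

In particular $K$ is smooth near $a=1$. We have $\Lambda_\omega=1/(1-a\psi'(\Lambda))$ and $\Lambda_a=\psi(\Lambda)\Lambda_\omega$. So for any smooth $f$,

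$$\partial_a\bigl[f(\Lambda)\Lambda_\omega\bigr]=\partial_\omega\bigl[f(\Lambda)\psi(\Lambda)\Lambda_\omega\bigr].$$

Applying this twice gives, with $\lambda=\Lambda(\omega,1)$,

$$K_a(\omega,1)=\partial_\omega\,\frac{\psi(\lambda)}{\lambda(1-\psi'(\lambda))},\qquad K_{aa}(\omega,1)=\partial_\omega^2\,\frac{\psi(\lambda)^2}{\lambda(1-\psi'(\lambda))}.\tag{12}$$

Fix $0\le a<a'$ and take $h=t/N$. The interval $[at,a't]$ is covered by at most $(a'-a)N+2$ pieces, which gives a lower bound for $\max_kF_k(t)$. Asymptotic exactness then yields

$$\liminf_{N\to\infty}N\bigl(G_t(t)-G_t(t+t/N)\bigr)\ \ge\ \frac{G_t(at)-G_t(a't)}{a'-a}.$$

Integrate against $e^{-\omega t}dt$. By Fatou's lemma,

$$-K_a(\omega,1)\ \ge\ \frac{K(\omega,a)-K(\omega,a')}{a'-a}.\tag{13}$$

**Step 3: identification of $\psi$.** Let $\omega\to\infty$, so that $\lambda\geq\omega$ also tends to infinity. By dominated convergence, $\psi/\lambda\to b$, $\psi'\to b$ and $\lambda\psi''\to0$. By (12),

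$$\omega K_a(\omega,1)=\frac\omega\lambda\left(\frac{\psi'-\psi/\lambda}{(1-\psi')^2}+\frac{(\psi/\lambda)\,\lambda\psi''}{(1-\psi')^3}\right)\longrightarrow0 .$$

If $b>0$, then $K(\omega,2/b)=0$ and $K(\omega,0)=1/\omega$. So (13) gives $-\omega K_a(\omega,1)\ge b/2$, a contradiction. Hence $b=0$.

By (13), the function $-K_a(\omega,\cdot)$ has a local maximum at $1$, so $K_{aa}(\omega,1)=0$ for every $\omega$. By (12), the positive quantity $\psi^2/(\lambda(1-\psi'))$ is affine in $\omega$. As $b=0$, it is $o(\lambda)$ at infinity, while $\omega\sim\lambda$. It is therefore a constant $\sigma^{-2}$. This is (11) for large $\lambda$, hence for all $\lambda>0$ by analyticity.

Put $v(\lambda)=\exp\bigl(\sigma^2\int_1^\lambda\psi(y)\,dy/y\bigr)$. By (11), $(\lambda v')'=\sigma^2v$. As $v$ is positive and increasing, it is bounded near $0$. The only such solutions are the multiples of $I_0(2\sigma\sqrt\lambda)$. Hence $\psi=\psi_\sigma$.

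**Step 4: the disc models are coherent.** Let $\psi=\psi_\sigma$. On the line $\operatorname{Re}\lambda=1$, each term $\lambda/(\lambda+\gamma_k)$ has nonnegative real part, and this real part is at least $1/2$ when $\gamma_k\le|\lambda|$. Since $j_k\sim\pi k$, it follows that $\operatorname{Re}\psi$ grows at least like a multiple of $|\lambda|^{1/2}$. Also $|\psi|\le|\lambda|$ and $|\psi'|\le1$.

So $X_l$ has a continuous density $f_l$, and we may differentiate the inversion formula

$$G_t(l)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1}e^{\lambda t-l\psi(\lambda)}\,\frac{d\lambda}\lambda$$

in $l>0$. By (11) and an integration by parts,

$$\sigma^2G_t''(l)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1}(1-\psi')\,e^{\lambda t-l\psi}\,d\lambda=\Bigl(1-\frac tl\Bigr)f_l(t).$$

It remains to see that $f_l(t)>0$. The term $k=1$ of (10) contributes to $X_l$ an independent summand whose law dominates a positive multiple of an exponential law. The remaining summand $X'$ has no drift, so $\mathbb P(X'<t)>0$ for all $t>0$ [6, §24]. Thus $f_l(t)\ge Ce^{-\gamma_1t}\,\mathbb P(X'<t)>0$ for some $C>0$.

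Hence $p_t'(l)$ has the sign of $t-l$. Asymptotic exactness follows as in Theorem 1. Finally, $F_k(t)$ increases strictly on $k\le\lfloor t/h\rfloor-1$ and decreases strictly on $k\ge\lfloor t/h\rfloor+1$, which locates its maximizers. ∎

The disc models owe their name to the following consequence.

**Corollary.** *Consider reflected Brownian motion with generator $D\Delta$ in a disc of radius $\rho$, started on the boundary. Let $\ell_t$ be its boundary local time, normalized as in the Skorokhod equation. For every $t>0$, the density of $\ell_t$ is unimodal with mode exactly $2Dt/\rho$.*

*Proof.* By [10, equations (35) and (55)], the Laplace transform of $t\mapsto\mathbb P(\ell_t>\ell)$ is $e^{-\ell\mu}/\lambda$, where $\mu=\sqrt{\lambda/D}\,(I_1/I_0)(\rho\sqrt{\lambda/D})$. For $\sigma=\rho/(2\sqrt D)$ we have $\mu=\rho\psi_\sigma/(2D)$. So $\mathbb P(\ell_t>\ell)=G_t(\rho\ell/(2D))$, and Theorem 2 applies. ∎

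## 5. EXACT LAWS FOR A FIXED TATUM

When all durations are multiples of a fixed tatum $h$, any law $d$ gives criterion 1 through $d_{kh}=d^{*k}$. Infinite divisibility is no longer needed, and we can forbid zero durations. The Riccati equations above have analogues in this setting.

**Theorem 3.**

- *(a) In continuous time, for all real $h>0$ and $m>0$, there is a density on $(0,\infty)$ with mean $h$ and variance $mh^2$ that is exact for the tatum $h$. The maximizer is unique whenever $t/h$ is not an integer.*
- *(b) In discrete time, for all integers $h\ge2$ and $1\le m\le h/2$, there is a mixture of $m$ geometric laws on $\{1,2,\dots\}$ with mean $h$ and variance $hm(h-m)$ that is exact for the tatum $h$. The smallest maximizer is always $\lfloor t/h\rfloor$.*

*Proof of (a).* By scaling we may take $h=1$. Define

$$U_m(\lambda)=\sum_{k\ge0}\binom mk\frac{\lambda^k}{k!}={}_1F_1(-m;1;-\lambda),\qquad g_m=\frac{U_{m-1}}{U_m}.$$

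Comparing coefficients gives the usual identities for Laguerre functions:

$$\lambda U_m'=m(U_m-U_{m-1}),\qquad (\lambda U_m')'+\lambda U_m'=mU_m,\tag{14}$$

$$(m+1)U_{m+1}=(2m+1+\lambda)U_m-mU_{m-1}.\tag{15}$$

We claim that $g_m$ is the Laplace transform of a probability density $d$ that is bounded away from $0$ on compact subsets of $(0,\infty)$. For $m=1$ this is clear, since $g_1=1/(1+\lambda)$.

For $0<m<1$, Euler's integral shows that $U_{m-1}$ and $U_m'/m$ are the Laplace transforms of the laws $\mathrm{Beta}(1-m,m)$ and $\mathrm{Beta}(1-m,1+m)$. So $U_m-1$ is the exponent of a driftless subordinator whose Lévy density is positive on $(0,1)$. Its value at an independent unit exponential time has transform $1/U_m$ and support $\mathbb R_+$. Convolving with the first beta density, which is bounded below on $(0,1)$, proves the claim.

To pass from $m$ to $m+1$, rewrite (15) as

$$g_{m+1}=\frac{(1-\theta)E}{1-\theta Eg_m},\qquad\theta=\frac m{2m+1},\qquad E=\frac{2m+1}{2m+1+\lambda}.$$

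Expanding the geometric series gives a mixture of probability densities, the first of which is exponential. So the claim holds for all $m>0$.

Write $g=g_m$. By (14), $1-g=\lambda U_m'/(mU_m)$, and differentiation gives

$$m(1-g)^2=\lambda\,(g+g').$$

Expanding at $0$ gives mean $1$ and variance $m$. The Laplace transform of $F_k$ is $g^k(1-g)/\lambda$. For $k\ge1$, that of $F_k-F_{k-1}$ is therefore

$$-\frac{g^{k-1}(1-g)^2}\lambda=-\frac1m\Bigl(g^k+\frac{(g^k)'}k\Bigr).$$

Inverting gives, for almost every $t$,

$$F_k(t)-F_{k-1}(t)=\frac{t-k}{mk}\,d^{*k}(t).$$

The left side is continuous, and $d^{*k}$ is locally bounded away from $0$. So the left side is negative for $0<t<k$, zero at $t=k$, and positive for $t>k$. This proves (a).

*Proof of (b).* Put $r=h-m\geq m$, $\kappa=h/(mr)$ and $u(s)=\sum_k\binom mk\binom rks^k$. Leibniz's rule gives

$$\frac{d^m}{dx^m}\bigl[x^m(1-x)^r\bigr]=m!\,(1-x)^r\,u\Bigl(\frac{-x}{1-x}\Bigr).$$

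By Rolle's theorem, $u$ has $m$ distinct negative zeros $-s_i$. With $\theta_i=1/(1+s_i)$ and $s=1-z$, define

$$g(z)=1-\kappa\,\frac{su'(s)}{u(s)}=1-\kappa\sum_{i=1}^m\theta_i\,\frac{1-z}{1-\theta_iz}.$$

Comparing coefficients gives $(1-s)(su')'+hsu'=mru$, which becomes

$$\frac{z(1-g)^2}{1-z}=\kappa\,(hg-zg').\tag{16}$$

At $z=0$ this gives $g(0)=0$, that is, $\sum_i\kappa\theta_i=1$. So $g$ generates the probability law $d(n)=\sum_i\kappa\theta_i(1-\theta_i)\theta_i^{n-1}$ on $n\ge1$. Expanding (16) at $z=1$ gives mean $h$ and variance $h^2/\kappa=hmr$.

Since $F_k(t)=[z^t]\,g^k(1-g)/(1-z)$, equation (16) yields

$$F_k(t)-F_{k-1}(t)=\frac\kappa k\,(t+1-kh)\,d^{*k}(t+1),\qquad k\ge1 .$$

This is positive if $kh\le t$ and nonpositive if $kh\ge t+1$. ∎

The laws in (b) can be realized in an ordinary hidden Markov model, with $m$ parallel self-looping states per tatum.

## 6. COHERENCY OF THE FORWARD-BACKWARD INFERENCE

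Offline inference also knows when the recording ends. We return to discrete time. Let the score have length $L=n+k$, and let the recording consist of the frames $0,\dots,L$, so that $X_L=L+1$. Decomposing at the jump that covers frame $n$, the score position at this frame has on this event the unnormalized density

$$p_{n,k}(l)=\sum_{i=0}^n\sum_{j=0}^k d_l(n-i)\,\nu_{i+j+1}\,d_{L-l}(k-j),\qquad0<l<L .$$

For fine tatums, criterion 2 asks that this density be maximal at $l=n$.

**Theorem 4.** *For a duration model on $\mathbb N$, the function $p_{n,k}$ is maximal at $n$ for all $n,k\ge1$ if and only if $d_l$ is Poisson with mean $cl$, for some $c>0$.*

*Proof.* In a Poisson model, $p_{n,k}(l)$ is proportional to $l^n(L-l)^k$, which is maximal at $n$.

Conversely, we have $\sum_{i,j\geq0}\nu_{i+j+1}z^iy^j=-(\varphi(z)-\varphi(y))/(z-y)$. So the conditions $p_{n,k}'(n)=0$ read

$$[z^ny^k]\,H(z,y)\,e^{-n\varphi(z)-k\varphi(y)}=0,\qquad H(z,y)=\frac{(\varphi(z)-\varphi(y))^2}{z-y}.$$

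Apply (2) in both variables. It follows that $H(z,y)/(B(z)B(y))$ is the sum of a function of $z$ and a function of $y$. It is also antisymmetric. So near the origin, for some analytic $C$,

$$(\varphi(z)-\varphi(y))^2=(z-y)\bigl(C(z)-C(y)\bigr)B(z)B(y).\tag{17}$$

Letting $y\to z$ gives $C'=(\varphi'/B)^2$. We work on an interval $(0,\varepsilon)$ where $-\varphi'$, $B$ and $C'$ are positive.

For analytic $f$ with $f'>0$, put $V_f=\sqrt{f'}\,(1/\sqrt{f'})''$. This is $-\frac12$ times the Schwarzian derivative, so it vanishes identically only for Möbius maps. The function

$$\chi_f(\delta)=\frac{f(y+\delta)-f(y)}{\sqrt{f'(y+\delta)f'(y)}}$$

solves $\chi''=V_f(y+\delta)\chi$ with $\chi(0)=0$ and $\chi'(0)=1$. Hence, with coefficients evaluated at $y$,

$$\log\frac{\chi_f(\delta)}\delta=\frac{V_f}6\,\delta^2+\frac{V_f'}{12}\,\delta^3+\Bigl(\frac{V_f''}{40}-\frac{V_f^2}{180}\Bigr)\delta^4+O(\delta^5).$$

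Equation (17) says that $(\chi_{-\varphi}/\delta)^2=\chi_C/\delta$. The terms in $\delta^2$ give $V_C=2V_{-\varphi}$ on the interval. The terms in $\delta^4$ then give $V_C^2=2V_{-\varphi}^2$. So both vanish, and $\varphi$ and $C$ are Möbius maps.

Since $\varphi(1)=0$, we can write $\varphi=c(1-z)/(1-qz)$ with $0\le q<1$. With $\kappa=c(1-q)$,

$$C'(z)=\frac{\kappa^2}{\bigl((1-qz)^2-\kappa z\bigr)^2}.$$

The reciprocal of the derivative of a Möbius map is a polynomial of degree at most $2$. This forces $q=0$. ∎

The constant $c$ cancels under the conditioning, and Theorem 1 fixes it at $1$. So the Poisson model of mean $l$ is the only discrete-time model that is coherent both online and offline.

## 7. EXAMPLE & COMPARISON WITH EARLIER WORK

### 7.1. The first model beyond Poisson

For $m=2$ the Radau nodes are $0$ and $2/3$. The model is

$$\mathbb Ez^{X_l}=\exp\Bigl(-l\,\frac{(1-z)(3-z)}{2(3-2z)}\Bigr),$$

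with mean $l$ and variance $4l$. The table gives $F_k(n)$ for $h=1$, computed from (1). The maximum lies on the diagonal, by a narrow margin.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $n=1$ | 0.1913 | **0.1956** | 0.1669 | 0.1305 | 0.0969 |
| $n=2$ | 0.1239 | 0.1403 | **0.1407** | 0.1289 | 0.1105 |
| $n=3$ | 0.0865 | 0.1051 | 0.1142 | **0.1144** | 0.1075 |

### 7.2. Earlier results and duration models

- The two criteria and the link with convolution semigroups are due to [1], which also shows that identical log-concave laws are decoded in the right order. Cuvillier continued this study in [2] and in his thesis [3], which derives coherency conditions from Lévy processes and total positivity. The Lévy process viewpoint comes from there. To our knowledge these works contain neither the classifications above nor the Radau models of order $m\ge2$.

- Log-concavity and increasing hazard rates, prescribed in [1], are not necessary for coherency. For $m\ge2$, the exact laws of Theorem 3(b) are mixtures of distinct geometric laws, so their hazard rate decreases strictly.

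- The cases $m=1$ of Theorems 1, 3(a) and 3(b) are the Poisson, exponential and geometric laws, used for alignment in [1], [4] and [11]. Their coherency on equal tatums reduces to elementary facts on the gamma, Poisson and binomial distributions.

- The negative binomial semigroups of [12] are not asymptotically exact, since their exponent $\varphi$ is not rational. The gamma and inverse Gaussian semigroups are not either, since they have no drift and their exponent $\psi$ is not meromorphic.

- The exponent (10) is known. Grebenkov [10] computes the density of $\ell_t$ numerically, observes that its maximum moves with time, and finds the long-time mean $2Dt/\rho$. Our Corollary locates that maximum exactly at all times.

- For integer $m$, the laws of Theorem 3(a) are passage times of a linear birth and death process [13]; what we add for them is exactness. The passage between a subordinator and a spectrally negative process, used in Step 2, also serves in [14] to construct explicit semigroups.

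## 8. CONCLUSION & PERSPECTIVES

On arbitrarily fine tatums, the two criteria of [1] determine the duration model from its variance, apart from the metronome with pauses in continuous time. In discrete time the variance-to-mean ratio must be a perfect square. This gives real-time systems a sequence of exactly coherent priors of increasing flexibility. Adding offline coherency singles out the Poisson model, which proves the recommendation of [1] in a precise sense.

These results concern non-discriminative observation, and we have not evaluated the new models on recordings. Theorem 3 is a construction and not a classification: the set of all exact laws for one fixed tatum remains to be described. We have also not treated offline coherency in continuous time, or the Viterbi estimator.
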